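# The Price of Sparse Support in Semidefinite Cutting Plane Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large scale cutting plane methods for the semidefinite relaxations of max-cut and bisection separate odd-cycle inequalities on a sparse support, which they enlarge by edges of weight zero. We compare the best bound attainable in this way with the bound given by all triangle inequalities; for max-cut, bounds refer to the uncut weight. For $\log^4 n\le\Delta\le n^c$, with $c$ a small constant, we construct unweighted instances of both problems with at most $n$ nodes on which every choice of $\Delta$ additional edges per node loses a factor $\Omega(\sqrt{\log n}/\log^{3/2}\Delta)$. On these instances the full triangle relaxation is within $O(\log\Delta)$ of the optimum. Thus supports of size $n\,\mathrm{polylog}\,n$ can lose a factor $(\log n)^{1/2-o(1)}$, even if they also carry all valid inequalities on boundedly many nodes. For max-cut this exponent is optimal. Conversely, for fixed $0<\delta\le1$ and every weighted instance, $n^{1+\delta}$ suitable triangle inequalities lose only a factor $O(1/\delta)$. For bisection this last comparison requires increasing the balance tolerance by $O(n^{-\delta/4})$.

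**MSC 2020:** 90C22; 90C27, 90C57, 68Q17, 46B85

**Keywords:** bisection, cutting planes, max-cut, odd-cycle inequalities, semidefinite programming, support extension

## 1 Introduction

Barahona and Mahjoub [6] showed that odd-cycle inequalities can be separated by shortest path computations, and Barahona [5] showed that the resulting linear relaxation gains nothing from pairs of nodes outside the given graph. Linear cutting plane methods for max-cut may therefore stay as sparse as their input. Can semidefinite cutting plane methods do the same?

Helmberg [12] observed that in the semidefinite setting edges of weight zero do matter. Since a dense primal matrix is too expensive for large instances, he proposed a heuristic that repeatedly adds two edges per node to the support. On one of his bisection instances this moved the bound from about 10 to about 144, against a feasible solution of value 150. Support extension was later used in branch-and-cut [2]. The hope behind it is that a well chosen support of nearly linear size recovers most of the strength of all triangle inequalities.

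We show that in the worst case this hope fails, whatever the rule for choosing the support. We regard both problems as minimization problems, so that for max-cut we measure the uncut weight. Let $\Gamma(n,\Delta)$ be the worst factor, over max-cut instances with at most $n$ nodes, by which the best support with $\Delta$ additional edges per node falls short of the full triangle relaxation. For large $n$ and $\log^4n\le\Delta\le n$ we prove

$$
c\,\frac{\sqrt{\log n}}{\log^{3/2}\Delta}\ \le\ \Gamma(n,\Delta)\ \le\ C\min\Big\{\sqrt{\log n},\ \frac{\log n}{\log\Delta}\Big\}. \tag{1}
$$

With polylogarithmic $\Delta$ the loss is $(\log n)^{1/2-o(1)}$, essentially as large as the integrality gap of the triangle relaxation can ever be. A constant factor requires $\Delta\ge\exp(\Omega(\log^{1/3}n))$, and $\Delta=n^\delta$ suffices. The lower bound also holds for bisection. With one more factor $\log\Delta$ it covers arbitrary cutting planes on boundedly many nodes. The upper bound $\log n/\log\Delta$ holds for bisection with a slightly increased balance tolerance.

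The term $\sqrt{\log n}$ on the right of (1) is not new in substance. It is the rounding guarantee of Arora, Rao, and Vazirani [4], in the form of Agarwal et al. [1], and the primal-dual algorithms of Arora and Kale [3] attain it through flows. These works compare relaxations with the integer optimum and leave open how a sparse relaxation compares with the full one. The closest separation known to us is that of Lee and Moharrami [13]. For sparsest cut with general demands they obtain a factor of about $\log^{1/4}n$ between exact triangle inequalities and versions weakened by a constant. In our setting the selected inequalities are exact, and they are chosen with full knowledge of the instance.

Our construction borrows from the recent integrality gap for uniform sparsest cut [15]. From there we take the use of many charts over one parameter space, the first order extension of a smooth kernel within each chart, and the repair of triangle inequalities by exponential kernels. The aim in [15] is a cheap solution satisfying all triangle inequalities. We need a graph with no such solution, but with a cheap solution for each sparse support. Exponentially many charts ensure the first property. For the second we use a nonlinear extension, which gives up positive semidefiniteness, and then restore semidefiniteness while essentially keeping any prescribed sparse set of entries.

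The paper is organized as follows. The relaxations are defined in §2. In §3 we construct the graph and show that the full triangle relaxation is strong on it. In §4 we show that all sparse relaxations are weak on it. The upper bounds are proved in §5. All results are asymptotic, and our instances are far too large for computation.

We write $e$ for the vector of all ones, $e_i$ for the unit vectors, $\|\cdot\|$ for the Euclidean norm or its operator norm, and $\circ$ for the coordinatewise product. Logarithms are natural unless a base is given. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Symmetric matrices are also called kernels, and their entries are written $x_{ij}$ or $X(i,j)$.

## 2 SDP-relaxations on extended support

For a graph $G=(V,E)$ with real weights $w_{ij}$ put

$$
f(X)=\tfrac12\sum_{ij\in E}\big(|w_{ij}|+w_{ij}x_{ij}\big),\qquad \mathcal E=\{X\succeq0:\operatorname{diag}(X)=e\}.
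$$

For $\chi\in\{\pm1\}^V$, the value $f(\chi\chi^T)$ is the total positive weight minus the weight of the cut $\chi$. Given a *tolerance* $\beta\ge0$, we impose

$$
\langle ee^T,X\rangle\le\beta|V|^2 \tag{2}
$$

and let $\mathrm{opt}$ be the minimum of $f$ over the matrices $\chi\chi^T$ satisfying (2). For $\beta\ge1$ the constraint is void and the problem is max-cut. For $w\equiv-1$ and small $\beta$ it is bisection; [12] uses $\beta=0.05^2$.

A *support* is a set $H\supseteq E$ of pairs of nodes. Its odd-cycle inequalities are

$$
\sum_{ij\in B\setminus F}x_{ij}-\sum_{ij\in F}x_{ij}\le|B|-2\qquad(B\subseteq H\text{ a cycle},\ F\subseteq B,\ |F|\text{ odd}).
$$

Those with $|B|=3$ are the triangle inequalities. The triangle inequalities of the complete graph imply all the others [6]. We consider three lower bounds on $\mathrm{opt}$, each obtained by minimizing $f$ over $X\in\mathcal E$ subject to (2) and further constraints.

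- $\mathrm{sdp}^\triangle$ uses all triangle inequalities.
- $\mathrm{sdp}(H)$ uses all odd-cycle inequalities of $H$.
- $\mathrm{sdp}^t(H)$ uses, in addition to those of $\mathrm{sdp}(H)$, every linear inequality that is valid for the cut polytope $\operatorname{conv}\{\chi\chi^T\}$, involves at most $t$ nodes, and has its off-diagonal coefficients in $H$.

The tolerance is shown as a subscript when needed, and a minimum over the empty set is $\infty$. A cutting plane algorithm whose current odd-cycle inequalities lie in $H$ cannot certify more than $\mathrm{sdp}(H)$, regardless of its earlier additions and deletions.

**Definition 2.1** *$\Gamma(n,\Delta)$ is the least $\gamma\ge1$ such that every max-cut instance with $|V|\le n$ has a support $H$ with $|H\setminus E|\le\Delta|V|$ and $\mathrm{sdp}^\triangle\le\gamma\,\mathrm{sdp}(H)$.*

For $t\ge3$ let $\mathcal M^t$ be the convex set of matrices whose principal submatrices of order at most $t$ lie in the cut polytope. The set $\mathcal M^3$ is described by the unit diagonal and the triangle inequalities. If $X\in\mathcal E$ satisfies (2) and agrees on $H$ with a matrix in $\mathcal M^t$, then $X$ is feasible for $\mathrm{sdp}^t(H)$. Both $\mathcal E$ and $\mathcal M^t$ are preserved by *copying and switching*, that is, by passing from $X$ to

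$$
X'(i,j)=\chi_i\chi_jX(\pi(i),\pi(j))\qquad(\pi:V'\to V,\ \chi\in\{\pm1\}^{V'}). \tag{3}
$$

## 3 A graph on which the triangle inequalities are strong

We start with a Lipschitz version of Kashin's representation (see [14]).

**Lemma 3.1** *There is an integer $c_1$ such that for every $k$ and $m=c_1k$ there are a matrix $A\in\{\pm1\}^{m\times k}$ and an odd map $q:\mathbb R^k\to\mathbb R^m$ satisfying, for all $u,\xi,\xi'\in\mathbb R^k$,*

$$
\|Au\|_1\ge cm\|u\|,\quad A^Tq(\xi)=m\xi,\quad\|q(\xi)\|_\infty\le C\|\xi\|,\quad\|q(\xi)-q(\xi')\|_\infty\le Ck\|\xi-\xi'\|.
$$

**Proof.** Choose $A$ at random and fix a unit vector $u$. By the Paley–Zygmund inequality each entry of $Au$ has modulus at least $1/2$ with probability at least $3/16$. By Hoeffding's inequality, $\|Au\|_1\ge m/16$ except with probability $e^{-m/128}$. Also $\|A\|\le C\sqrt m$ with probability at least $1/2$. A union bound over a net of the sphere of small constant mesh gives the first property for large $c_1$.

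By duality, $A^Tq=m\xi$ then has solutions with $\|q\|_\infty\le\|\xi\|/c$. Let $q_0(\xi)$ be the one of least Euclidean norm, and let $q_1(\xi)$ be the average of $q_0$ over the unit ball around $\xi$. Two unit balls whose centers are at distance $\delta$ share at least a fraction $1-k\delta/2$ of their volume. So on the unit sphere $q_1$ is odd, bounded and $Ck$-Lipschitz. Take $q(\xi)=\|\xi\|q_1(\xi/\|\xi\|)$ and $q(0)=0$. ■

In this section and the next, $k$ exceeds a sufficiently large absolute constant, $M\ge k^4$ is an even integer, and $N=M^{14}$. The graph $G$ has node set

$$
V=\{\pm1\}^k\times\mathbb Z_N^k\times\{0,\dots,M-1\}^m,\qquad\nu=|V|.
$$

We write $x=(\sigma_x,\theta_x,b_x)$ and call $\sigma_x$ the *chart* of $x$. A node $(\sigma,\theta,b)$ is joined to each of the following nodes that exists:

- $(\sigma,\theta,b+e_j)$, by a *fibre edge*;
- $(\sigma,\theta+e_i,b-\sigma_iAe_i)$, by a *base edge*;
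- $(\sigma',\theta,b)$, by a *chart edge*, if $\sigma'$ differs from $\sigma$ in one coordinate and $b_1=\dots=b_{14}=0$.

All degrees are at most $Ck$. In the coordinates $\theta_x$ and

$$
a_x=A(\sigma_x\circ\theta_x)+b_x\in\mathbb Z_N^m,
$$

each chart is a thin neighborhood of a $k$-dimensional subtorus in a toroidal grid of dimension $k+m$.

Fix $X\in\mathcal E\cap\mathcal M^3$ with Gram vectors $v_x$, and put

$$
d(x,y)=1-X(x,y)=\tfrac12\|v_x-v_y\|^2,\qquad\varepsilon=\frac1\nu\sum_{xy\in E}d(x,y).
$$

By the triangle inequalities, $d$ is a semimetric and

$$
|\langle v_x-v_y,p\rangle|\le d(x,y)\qquad\text{for all }p\in\operatorname{conv}\{v_z:z\in V\}. \tag{4}
$$

We will average over $b$ with a distribution that vanishes near the boundary of the box. For $b\in\mathbb Z^m$ let $\operatorname{depth}(b)=\min_j\min\{b_j,M-1-b_j\}$. Let $\mu(b)$ be the probability distribution proportional to $\min\{1,\max\{0,\operatorname{depth}(b)-k\}/k^2\}$. At least half of the box has depth at least $k+k^2$, so

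$$
\mu(b)\le2M^{-m},\qquad|\mu(b)-\mu(b')|\le2M^{-m}\|b-b'\|_\infty/k^2. \tag{5}
$$

Let $v(\theta)$ be the mean of $v_{(\sigma,\theta,b)}$ for uniform $\sigma$ and $b\sim\mu$. Unless stated otherwise, the variables in an expectation are independent and uniform.

**Lemma 3.2** $\mathbb E\|v_x-v(\theta_x)\|^2\le16N\varepsilon$.

**Proof.** Join random nodes $x=(\sigma,\theta,b)$ and $x'=(\sigma',\theta,b')$ by a walk in four stages. Lower the first 14 coordinates of $b$ to zero, change $\sigma$ to $\sigma'$ coordinate by coordinate, restore $b$, and change $b$ to $b'$ coordinate by coordinate.

In each of the first three stages a given edge is used with probability at most $2^{-k}N^{-k}M^{14-m}=N/\nu$. In the last stage the probability is at most $M/\nu$. Hence $\mathbb E\,d(x,x')\le4N\varepsilon$. By (5), drawing $b'$ from $\mu$ at most doubles this, and Jensen's inequality completes the proof. ■

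It remains to control $v(\theta)$. Put $v_*=\mathbb E\,v(\theta)$ and $S=\mathbb E\|v(\theta)-v_*\|^2$. For $u\in\mathbb Z^k$ and random $\tau\in\{\pm1\}^k$ define

$$
K(u)=\mathbb E\langle v(\theta),v(\theta-\tau\circ u)\rangle .
$$

The next lemma shows that a step of Euclidean length up to $\sqrt k$ changes $K$ by little more than $\varepsilon\log N$. Its proof adapts the polynomial method used by Razborov [17] for quantum communication.

**Lemma 3.3** *Let $L=\lceil2\log_2N\rceil$. For all $u\in\mathbb Z^k$ and $s\in\{0,1\}^k$,*

$$
|K(u+s)-K(u)|\le8L\varepsilon+2LN^{-2}\sqrt{m\varepsilon S}.
$$

**Proof.** With $p(\tau,\theta)=v(\theta-\tau\circ u)$ we have

$$
K(u+s)-K(u)=\mathbb E\langle v_{(\sigma,\theta+\tau\circ s,b)}-v_{(\sigma,\theta,b)},\,p(\tau,\theta)\rangle,\qquad b\sim\mu.
$$

Let $a=A(\sigma\circ\tau\circ s)$, so that $\|a\|_\infty\le k$. Walk from $(\sigma,\theta,b)$ to $(\sigma,\theta,b+a)$ along fibre edges, coordinate by coordinate. Then continue to $(\sigma,\theta+\tau\circ s,b)$, using one base edge for each $i$ with $s_i=1$. The walk exists because $\operatorname{depth}(b)>k$. We split the difference along it.

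For fixed $\tau$, a base edge on the walk determines the starting node. It is therefore used with probability at most $2/\nu$. By (4), the base edges contribute at most $2\varepsilon$ in absolute value.

For the fibre edges let

$$
\delta_j(\sigma,\theta,b)=v_{(\sigma,\theta,b+e_j)}-v_{(\sigma,\theta,b)},\qquad\delta_j(\sigma,\theta)=\sum_b\mu(b)\,\delta_j(\sigma,\theta,b).
$$

Each of the $|a_j|\le k$ steps in direction $j$ equals $\operatorname{sign}(a_j)\,\delta_j(\sigma,\theta,b+o)$, where $o$ does not depend on $b$ and $\|o\|_\infty\le k$. Replace its average over $b$ by $\operatorname{sign}(a_j)\,\delta_j(\sigma,\theta)$. By (5) this changes the coefficient of each edge of direction $j$ by at most $2M^{-m}/k$. By (4), all replacements together cause an error of at most $2\varepsilon$. Thus

$$
|K(u+s)-K(u)-\Phi'(0)|\le4\varepsilon, \tag{6}
$$

where $\Phi$ is the polynomial

$$
\Phi(\lambda)=\sum_{j=1}^m\mathbb E\Big[\prod_{i=1}^k(1+\lambda A_{ji}s_i\sigma_i\tau_i)\ \langle\delta_j(\sigma,\theta),p(\tau,\theta)\rangle\Big].
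$$

For $|\lambda|\le1$ the product is nonnegative and has mean one over $\tau$. So (4) and (5) give $|\Phi(\lambda)|\le2\varepsilon$ on $[-1,1]$.

Next expand the product, and write $\sigma^I=\prod_{i\in I}\sigma_i$. The absolute values of the nonconstant coefficients of $\Phi$ sum to at most

$$
\sum_j\mathbb E_\theta\sum_{I\ne\emptyset}\|\mathbb E_\sigma\sigma^I\delta_j(\sigma,\theta)\|\,\|\mathbb E_\tau\tau^I(p(\tau,\theta)-v_*)\|\ \le\ \sum_j\big(S\,\mathbb E\|\delta_j(\sigma,\theta)\|^2\big)^{1/2}\ \le\ 2\sqrt{m\varepsilon S}.
$$

Here we used Cauchy–Schwarz, Parseval, and $\sum_j\mathbb E\|\delta_j(\sigma,\theta)\|^2\le4\varepsilon$. The truncation of $\Phi$ to degree $L$ is therefore bounded by $2\varepsilon+2^{-L}\sqrt{m\varepsilon S}$ on $[-\frac12,\frac12]$. By Bernstein's inequality for polynomials, $|\Phi'(0)|$ is at most $2L$ times this bound. Now use (6). ■

**Theorem 3.4** *Every $X\in\mathcal E\cap\mathcal M^3$ satisfies*

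$$
\sum_{xy\in E}\big(1-X(x,y)\big)\ \ge\ \frac{c\,\nu}{N\log N}\Big(1-\frac{\langle ee^T,X\rangle}{\nu^2}\Big).
$$

**Proof.** The average of $K(0)-K(u)$ over $u\in\{0,\dots,N-1\}^k$ is $S$, and each such $u$ is a sum of $N$ vectors from $\{0,1\}^k$. As $2L\sqrt m\le N$, Lemma 3.3 gives $S\le8LN\varepsilon+\sqrt{\varepsilon S}$, hence $S\le17LN\varepsilon$. With Lemma 3.2,

$$
1-\langle ee^T,X\rangle/\nu^2=\mathbb E\|v_x-\mathbb Ev_x\|^2\le\mathbb E\|v_x-v_*\|^2\le32N\varepsilon+2S\le C\varepsilon N\log N.\qquad■
$$

This is nearly tight. The cut defined by $\theta_1\in\{0,\dots,N/2-1\}$ is an exact bisection with at most $2\nu/N$ edges.

## 4 Feasible points for sparse supports

Let $\bar x=(\sigma_x,\theta_x+\frac N2e,b_x)$ be the node *opposite* to $x$. A *transversal* contains one node from each opposite pair. A kernel $Z$ is *odd* if $Z(x,\bar y)=-Z(x,y)$. An odd kernel satisfies $Ze=0$, and by (3) it is positive semidefinite if its restriction to a transversal is. Let $I^-$ be the odd kernel that is the identity on a transversal.

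Put $R=M^{13}$ and $\omega=2\pi/(N\sqrt k)$. For nodes in the same chart let

$$
\ell(x,y)=\frac1m\big(|\theta_x-\theta_y|+|a_x-a_y|\big),
$$

where $|\cdot|$ is the sum of the cyclic distances of the coordinates from zero. For different charts let $\ell=\infty$. Write $\hat\ell=\min\{\ell,R\}$. The metric $\ell$ is invariant under $x\mapsto\bar x$. It is at least $1/m$ on distinct nodes, it equals $1/m$ on fibre and base edges, and $\ell(x,\bar x)\ge cN$.

We begin with a smoothed form of the hyperplane rounding kernel of [11]. For $u\in\mathbb R^k$ set

$$
\phi(u)=\frac1k\sum_i\cos\frac{2\pi u_i}N,\qquad h(u)=\frac2{\pi\omega}\arcsin(\gamma\phi(u)),\qquad\gamma=\sqrt{1-\omega^2R^2}.
$$

The kernel $h(\theta_x-\theta_y)$ is odd. It is positive semidefinite, because $\phi(\theta_x-\theta_y)$ is and $\arcsin$ has nonnegative Taylor coefficients. From $\|\nabla\phi\|^2\le\omega^2(1-\phi^2)$ and $\|\nabla^2\phi\|\le\omega^2$, direct calculation gives

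$$
\|\nabla h\|\le1,\qquad\|\nabla^2h\|\le2/R,\qquad\nabla h(0)=0,\qquad0\le1/\omega-h(0)\le R. \tag{7}
$$

Let $\zeta(\theta)$ be the centered Gaussian process with covariance $\phi(\theta-\theta')$, and let $\zeta_1,\zeta_2$ be further independent standard Gaussians. Then

$$
\omega h(\theta-\theta')=\mathbb E\Big[\operatorname{sign}\big(\sqrt\gamma\,\zeta(\theta)+\sqrt{1-\gamma}\,\zeta_1\big)\operatorname{sign}\big(\sqrt\gamma\,\zeta(\theta')+\sqrt{1-\gamma}\,\zeta_2\big)\Big]. \tag{8}
$$

Along a base edge $h$ may change by much more than $1/m$. We shift this change onto the fibre edges by a correction term:

$$
\kappa(x,\theta)=\frac1m\big\langle q\big(\sigma_x\circ\nabla h(\theta_x-\theta)\big),b_x\big\rangle,\qquad g(x,y)=h(\theta_x-\theta_y)+\kappa(x,\theta_y)+\kappa(y,\theta_x).
$$

By Lemma 3.1 and (7), $|\kappa|\le CM$, and $\kappa$ is $CkM/R$-Lipschitz as a function of $\theta_x-\theta$. It changes sign when $\theta_x-\theta$ is shifted by $\frac N2e$. So $g$ is odd, and $g(x,y)=h(0)$ whenever $\theta_x=\theta_y$.

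**Lemma 4.1** *If $0<\ell(x,y)\le R$, then for every node $z$,*

$$
|g(x,z)-g(y,z)|\ \le\ \frac CR\,\ell(x,y)\big(\ell(x,y)+\hat\ell(y,z)\big)+\frac1{4m}.
$$

*In particular, the left hand side is at most $C\ell(x,y)$.*

**Proof.** Write $\ell=\ell(x,y)$ and $\sigma=\sigma_x=\sigma_y$. Let $u\in\mathbb Z^k$ be a shortest representative of $\theta_x-\theta_y$. The entries of $a=A(\sigma\circ u)+b_x-b_y$ have modulus at most $mR+M<N/2$. Hence $\|a\|_1=|a_x-a_y|\le m\ell$, and Lemma 3.1 gives

$$
\|u\|\le C(\ell+M). \tag{9}
$$

Let $\xi=\nabla h(\theta_y-\theta_z)$. Taylor expansion of $h$ and the Lipschitz bound for $\kappa$ yield

$$
g(x,z)-g(y,z)=\langle\xi,u\rangle+\frac1m\langle q(\sigma\circ\xi),b_x-b_y\rangle+O\Big(\frac{\|u\|^2+kM\|u\|}R\Big).
$$

Since $A^Tq(\sigma\circ\xi)=m\,\sigma\circ\xi$, the first two terms add up to $\frac1m\langle q(\sigma\circ\xi),a\rangle$, which has modulus at most $C\ell\|\xi\|$.

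Moreover $\|\xi\|\le C(\hat\ell(y,z)+M)/R$. If $\ell(y,z)\le R$, this follows from (7) and from (9) for the pair $y,z$. Otherwise it follows from $\|\xi\|\le1$. Altogether the difference is at most $\frac CR\big(\ell\,\hat\ell(y,z)+\ell^2+k^2M^2\big)$ in modulus, and $Ck^2M^2/R\le1/(4m)$. ■

**Definition 4.2** *Let $\Lambda\ge1$. A $(t,\Lambda)$-repair is an odd kernel $\Psi\succeq0$ with constant diagonal such that $g+\Psi$ is a positive multiple of a matrix in $\mathcal M^t$ and $\Psi(y,y)-\Psi(x,y)\le\Lambda\hat\ell(x,y)$ for all $x,y$.*

**Lemma 4.3** *There is a $(3,C)$-repair.*

**Proof.** Within each chart $\ell$ is an $\ell_1$-metric, so $\psi=Re^{-\ell/R}$ is positive semidefinite [18]. So is the odd kernel $\psi^-(x,y)=\psi(x,y)-\psi(x,\bar y)$, as one sees by subtracting the Gram vectors of opposite nodes. Take $\Psi=C_1\psi^-+I^-/m$ with a large constant $C_1$. Its diagonal is constant, and $\Psi(y,y)-\Psi(x,y)\le(2C_1+2)\hat\ell(x,y)$.

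For a kernel $Z$ and nodes $x,y,z$ let

$$
TZ=Z(y,y)+Z(x,z)-Z(x,y)-Z(y,z).
$$

By oddness it suffices to show $T(g+\Psi)\ge0$ for all triples. This quantity is unchanged if $(x,y,z)$ is replaced by $(y,z,\bar x)$ or by $(z,y,x)$. So we may assume $\ell(x,y)\le\ell(y,z)\le\ell(z,\bar x)$, which implies $\ell(z,\bar x)\ge\ell(x,\bar x)/3\ge cN$.

The case $x=y$ is trivial. Otherwise $y\ne z$ and $z\ne\bar x$, so $TI^-\ge1$. Put $\Pi=\hat\ell(x,y)\hat\ell(y,z)/R$. Then

$$
T\psi^-\ge R\big(1-e^{-\ell(x,y)/R}\big)\big(1-e^{-\ell(y,z)/R}\big)-\psi(y,\bar y)-\psi(x,\bar z)\ge\Pi/4-2Re^{-cM}.
$$

If $\ell(x,y)\le R$, we apply Lemma 4.1 with third node $z$ and with third node $y$, and obtain $Tg\ge-C\Pi-1/(2m)$. If $\ell(x,y)>R$, then $\Pi=R$. In this case (8), applied with three independent noise terms, and (7) give $Tg\ge-R-CM\ge-2\Pi$.

Choose $C_1$ so that $C_1\Pi/4$ covers these multiples of $\Pi$. For large $k$ we have $2C_1Re^{-cM}\le1/(2m)$, and the claim follows. ■

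For larger $t$ we add noise at every scale. The principle that independent noise absorbs small local errors is familiar from [16].

**Lemma 4.4** *For $3\le t\le k$ there is a $(t,Ct^4\log M)$-repair.*

**Proof.** For $0<r\le R$ define a random partition of $V$ as follows. Each of the $k+m$ coordinates of $(\theta,a)$ ranges over a cycle $\mathbb Z_N$. In each cycle delete each pair of opposite edges independently with probability $1-e^{-1/(mr)}$. In the cycle of $\theta_1$ also delete one uniformly random such pair. Two nodes are in the same class if they share the chart and remain connected in every cycle.

Then $x,y$ are separated with probability at most $2\ell(x,y)/r$, and they stay together with probability at most $e^{-\ell(x,y)/r}$. The map $x\mapsto\bar x$ permutes the classes and fixes none. Give the classes uniform random signs, opposite on opposite classes and otherwise independent. Let $J$ be the correlation matrix of these signs given the partition, and put $\psi_r=\mathbb EJ$.

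Let $R_i=2^{-i}R$ for $0\le i\le i_*$, where $i_*\le C\log M$ is the first index with $R_{i_*}<1/m$. With $\lambda=\log(4t^2)$ and a large constant $C_2$ put

$$
\Psi=C_2t^3\sum_{i=0}^{i_*}R_i\,\psi_{R_i/\lambda}.
$$

Since $1-\psi_r\le\min\{2,4\ell/r\}$, only the condition involving $\mathcal M^t$ needs proof.

Let $U$ consist of at most $t$ opposite pairs, and let $\mathcal C$ be the cone generated by the cut polytope on $U$. Let $\mathcal P_i$ be the partition of $U$ into the components of the relation $\ell\le R_i$. Its classes have diameter at most $2tR<cN$, so none contains an opposite pair. Let $\pi_i$ map each node to a representative of its class, with opposite representatives for opposite classes. Put $g_i(x,y)=g(\pi_ix,\pi_iy)$, so that $g_{i_*}=g$ on $U$.

Give each representative of $\mathcal P_0$ a sign as in (8), with noise terms that are opposite on opposite classes and otherwise independent. Copy these signs to the classes, and let $Y_0\in\mathcal C$ be their correlation matrix. On $U$ we have

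$$
g=Y_0/\omega+\sum_{i=0}^{i_*}F_i,\qquad F_0=g_0-Y_0/\omega,\qquad F_i=g_i-g_{i-1}\quad(i\ge1).
$$

Each $F_i$ is odd, has constant diagonal, and depends only on the $\mathcal P_i$-classes of its arguments. Its entries are bounded in modulus by $f_i=CtR_i$. For $i=0$ this follows from (7), (8) and $|\kappa|\le CM$. For $i\ge1$ it follows by applying Lemma 4.1 along chains within classes of $\mathcal P_{i-1}$.

With probability at least $1-2t^2e^{-\lambda}=1/2$, the random partition for $r=R_i/\lambda$ refines $\mathcal P_i$ on $U$. In this event $t^2f_iJ+F_i\in\mathcal C$. Indeed, by (3) we may keep one node from each pair of opposite random classes. Then $J$ is an identity matrix $I$ of order at most $t$, and it suffices to combine $I$ with the matrices $I\pm(e_xe_y^T+e_ye_x^T)$, $x\neq y$, all of which lie in the cut polytope.

Averaging gives $2t^2f_i\psi_{R_i/\lambda}+F_i\in\mathcal C$. Summing over $i$ shows that $g+\Psi\in\mathcal C$ on $U$ if $C_2$ is large. ■

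The kernel $g+\Psi$ need not be positive semidefinite, because of $\kappa$. A sparse support, however, sees only few values of $\kappa$ at a typical node, and these can be realized by short vectors.

**Lemma 4.5** *Suppose that a $(t,\Lambda)$-repair exists and that $H\supseteq E$ has at most $M^2\nu$ pairs. Then there are odd matrices $X\in\mathcal E$ and $Y\in\mathcal M^t$ that agree on $H$ and satisfy*

$$
\sum_{xy\in E}\big(1-X(x,y)\big)\le C\Lambda\omega\nu.
$$

**Proof.** For a kernel $Z$ with constant diagonal let $\operatorname{cost}(Z)=\sum_{xy\in E}(Z(y,y)-Z(x,y))$. Put $W=g+\Psi$. By Lemma 4.1, each fibre or base edge contributes at most $C\Lambda/m$ to $\operatorname{cost}(W)$. Each of the $k\nu/(2N)$ chart edges contributes at most $\Lambda R$. Hence $\operatorname{cost}(W)\le C\Lambda\nu$.

Call $x,y$ *related* if $y\in\{x,\bar x\}$ or if $H$ joins $\{x,\bar x\}$ to $\{y,\bar y\}$. Let $\deg x$ count the nodes related to $x$. Then $\sum_x\deg x\le9M^2\nu$.

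*Step 1 (Nodes of large degree).* Call $x$ heavy if $\deg x>M^4$. There are at most $9\nu/M^2$ heavy nodes. Put $\pi x=(\sigma_x,\theta_x,0)$ for heavy $x$ and $\pi x=x$ otherwise, and let $W'(x,y)=W(\pi x,\pi y)$. We have $W(x,x)-W(x,\pi x)\le\Lambda M$, and the degrees in $G$ are at most $Ck$. So the triangle inequalities for $W$ give $\operatorname{cost}(W')\le C\Lambda\nu$. Furthermore,

$$
W'(x,y)=P_0(x,y)+\kappa(\pi x,\theta_y)+\kappa(\pi y,\theta_x),
$$

where $P_0(x,y)=h(\theta_x-\theta_y)+\Psi(\pi x,\pi y)$ is odd and positive semidefinite. Note that $\kappa(\pi x,\cdot)=0$ for heavy $x$.

*Step 2 (Realizing the correction).* Tile $\mathbb Z_N^k$ by a grid of cubes $Q$ with side $M^9$ and centers $\theta_Q$. Let $Q(x)$ be the cube containing $\theta_x$. Take unit vectors $p_Q$ that are opposite for opposite cubes and otherwise orthogonal. The kernel $\langle p_{Q(x)},p_{Q(y)}\rangle$ lies in the cut polytope and has cost at most $2k\nu/M^9$. With $\alpha=M^9/k$ define

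$$
Z(x,y)=W'(x,y)+\alpha\langle p_{Q(x)},p_{Q(y)}\rangle.
$$

Then $\operatorname{cost}(Z)\le C\Lambda\nu$. The diagonal value $z_0$ of $Z$ satisfies $z_0\ge h(0)\ge1/(2\omega)$, and $Z/z_0\in\mathcal M^t$.

Let $r_x$ be the vector in the span of the $p_Q$ with $\langle r_x,p_Q\rangle=\kappa(\pi x,\theta_Q)$ if $Q=Q(y)$ for some $y$ related to $x$, and $\langle r_x,p_Q\rangle=0$ otherwise. The sign change of $\kappa$ makes this consistent and gives $r_{\bar x}=-r_x$. By Step 1, $\|r_x\|^2\le CM^6$ for all $x$. The kernel

$$
P(x,y)=P_0(x,y)+\big\langle\sqrt\alpha\,p_{Q(x)}+r_x/\sqrt\alpha,\ \sqrt\alpha\,p_{Q(y)}+r_y/\sqrt\alpha\big\rangle
$$

is odd and positive semidefinite. For related $x,y$, the Lipschitz bound for $\kappa$ gives

$$
|P(x,y)-Z(x,y)|\le\frac{CM^6}\alpha+\frac{CkM}R\sqrt k\,M^9\le\frac1{kM^2}.
$$

*Step 3 (Exact agreement).* Let $F$ equal $Z-P$ on related pairs and zero elsewhere, and put $D_x=\deg x/(kM^2)$. The odd kernel $F(x,y)+D_xI^-(x,y)$ is diagonally dominant on a transversal, hence positive semidefinite. With $s_x=(1+D_x/z_0)^{-1/2}$, the matrix

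$$
X(x,y)=\frac{s_xs_y}{z_0}\big(P(x,y)+F(x,y)+D_xI^-(x,y)\big)
$$

is therefore odd and lies in $\mathcal E$.

Choose random signs $\chi_x=\chi_{\bar x}$ of mean $s_x$, independently for different opposite pairs, and let $Y(x,y)=\mathbb E[\chi_x\chi_y]\,Z(x,y)/z_0$. By (3), $Y\in\mathcal M^t$. It is odd and agrees with $X$ on related pairs. For $xy\in E$,

$$
1-X(x,y)\le\Big(1-\frac{Z(x,y)}{z_0}\Big)+(1-s_xs_y)\le\frac{z_0-Z(x,y)+D_x+D_y}{z_0}.
$$

Since $\sum_{xy\in E}(D_x+D_y)\le Ck\sum_xD_x\le C\nu$, the lemma follows. ■

We can now prove the main result.

**Theorem 4.6** *There are absolute constants $c,C,n_0$ with the following property. Let $n\ge n_0$ and $\log^4n\le\Delta\le n^c$. Then there are a bisection instance ($w\equiv-1$, any $\beta\in[0,\frac12]$) and a max-cut instance ($w\equiv1$), each on a simple graph with at most $n$ nodes and degrees at most $C\log n$, for which*

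$$
0<\mathrm{opt}\le C\log\Delta\cdot\mathrm{sdp}^\triangle,
$$

*while for every support $H$ with $|H\setminus E|\le\Delta|V|$ and every $t\ge3$,*

$$
\mathrm{sdp}(H)\le C\,\frac{\log^{3/2}\Delta}{\sqrt{\log n}}\ \mathrm{sdp}^\triangle,\qquad\mathrm{sdp}^t(H)\le Ct^4\,\frac{\log^{5/2}\Delta}{\sqrt{\log n}}\ \mathrm{sdp}^\triangle.
$$

**Proof.** Take $M=2\lceil\Delta\rceil$ and the largest $k$ with $M^{(15+c_1)k}\le\sqrt n$. For suitable $c$ and $n_0$, this $k$ is sufficiently large and of order $\log n/\log\Delta$. Also $M\ge k^4$ and $\nu\le\sqrt n$. It suffices to show

$$
\mathrm{opt}\le\frac{2\nu}N,\quad\mathrm{sdp}^\triangle\ge\frac{c\nu}{N\log M},\quad\mathrm{sdp}(H)\le\frac{C\nu}{N\sqrt k},\quad\mathrm{sdp}^t(H)\le\frac{Ct^4\nu\log M}{N\sqrt k}. \tag{10}
$$

For $t>k$ the last bound follows from the first, so assume $t\le k$.

For bisection use $G$. The first bound comes from the cut described after Theorem 3.4, and the second from that theorem. The other two follow from Lemmas 4.3–4.5, because $|H|\le M^2\nu$ and odd matrices satisfy (2) for every $\beta$.

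For max-cut fix a transversal $V_0$. Let $x^*$ be the node of $\{x,\bar x\}$ in $V_0$, and put $\chi_x=1$ if $x=x^*$ and $\chi_x=-1$ otherwise. Build $G'$ from $V_0$ by adding, for each $xy\in E$, a new path from $x^*$ to $y^*$. The path has two edges if $\chi_x=\chi_y$ and three otherwise. The graph $G'$ has at most $Ck\nu\le n$ nodes and edges, and its degrees are at most $Ck$.

Let $X'\in\mathcal E\cap\mathcal M^3$ be a matrix for $G'$. Then $X(x,y)=\chi_x\chi_yX'(x^*,y^*)$ is odd and lies in $\mathcal E\cap\mathcal M^3$. By the triangle inequalities, $1-X(x,y)$ is at most the sum of $1+X'(i,j)$ over the edges $ij$ of the path for $xy$. So Theorem 3.4 gives the second bound in (10).

In the other direction, define a map $\pi$ from the nodes of $G'$ to $V$. It is the identity on $V_0$, and it sends the interior nodes of the path for $xy$ alternately to $\overline{x^*}$ and $x^*$. Copying an odd $X$ with unit diagonal along $\pi$ gives a matrix of objective value $\frac12\sum_{xy\in E}(1-X(x,y))$, since only the last edge of each path contributes. Applied to the matrix of the cut above, which is odd, this proves the first bound.

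Finally, the image under $\pi$ of a support of $G'$ as in the theorem has, together with $E$, at most $Ck\Delta\nu\le M^2\nu$ pairs. Copying the matrices $X$ and $Y$ of Lemma 4.5 along $\pi$ proves the remaining bounds. ■

## 5 Supports that lose only a constant factor

Now consider an arbitrary instance with $2\le|V|\le n$ and tolerance $\beta$. For $X\in\mathcal E$ and $x,y\in\hat V=\{\pm e_i:i\in V\}$ put $d(x,y)=1-x^TXy$. The objective $f$ is a nonnegative combination of values of $d$, and the triangle inequalities say that $d$ is a semimetric on $\hat V$. For $0<\eta<1$ let $\mathcal R_\eta$ be the set of $X\in\mathcal E$ with

$$
d(x,z)\le(1+\eta)\big(d(x,y)+d(y,z)\big)\qquad(x,y,z\in\hat V). \tag{11}
$$

Only triples with three distinct indices matter, since the others satisfy (11) with $\eta=0$ throughout $\mathcal E$.

We use the following theorem of de Carli Silva, Harvey, and Sato [9, Theorem 3], which extends [7]. If $B_1,B_2,\dots$ are finitely many positive semidefinite matrices of order $p$ with sum $B$, then there are coefficients $y_j\ge0$, at most $Cp/\eta^2$ of them nonzero, with $B\preceq\sum_jy_jB_j\preceq(1+\eta)B$.

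**Lemma 5.1** *Let $\varphi$ be the minimum of $f$ over $\mathcal R_\eta$ subject to (2). There is a set of at most $C|V|/\eta^2$ triangle inequalities that, together with $X\in\mathcal E$ and (2), implies $f(X)\ge\varphi$.*

**Proof.** Since $2d(x,y)=\langle(x-y)(x-y)^T,X\rangle$, the constraints (11) have the form $\langle L_j,X\rangle\le(1+\eta)\langle L_j',X\rangle$ with $L_j,L_j'\succeq0$. Let $\varphi'<\varphi$. The set of $X\in\mathcal E$ satisfying (2) is compact and convex. By the minimax theorem there are $\lambda_j\ge0$ such that on this set

$$
f(X)+\sum_j\lambda_j\langle L_j-(1+\eta)L_j',X\rangle\ge\varphi'.
$$

Apply the quoted theorem to the block diagonal matrices $\lambda_j(L_j\oplus L'_j)$, and select the triangle inequalities $\langle L_j,X\rangle\le\langle L'_j,X\rangle$ with $y_j>0$. If $X\succeq0$ satisfies them, then

$$
\sum_j\lambda_j\langle L_j,X\rangle\le\sum_jy_j\lambda_j\langle L_j,X\rangle\le\sum_jy_j\lambda_j\langle L'_j,X\rangle\le(1+\eta)\sum_j\lambda_j\langle L'_j,X\rangle.
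$$

Thus the selection implies $f(X)\ge\varphi'$. As there are finitely many selections, one of them works for all $\varphi'<\varphi$. ■

From now on assume $\eta\le1/(2\log_2(4n))$ and fix $X\in\mathcal R_\eta$. Let $\rho$ be the shortest path semimetric on $\hat V$ for the lengths $d$. Halving a path repeatedly and using (11) gives

$$
\rho\le d\le(1+\eta)^{\log_2(4n)}\rho\le2\rho. \tag{12}
$$

We round $X$ with the random partitions of [8], averaged over scales as in [10].

**Lemma 5.2** *There is an $X'\in\mathcal E\cap\mathcal M^3$ with $|x'_{ij}-x_{ij}|\le10\sqrt\eta$ for all $i,j$ and*

$$
f(X')\le\Big(1+\frac{C\log n}{\log(1/\eta)}\Big)f(X).
$$

**Proof.** The matrix $X$ violates each triangle inequality by at most $2\eta$, while the identity has slack one. So $X_0=(X+2\eta I)/(1+2\eta)$ lies in $\mathcal E\cap\mathcal M^3$. Its semimetric $d_0$ satisfies $|d_0-d|\le2\eta$.

Choose a random order of $V$ and, independently, a radius $r\in[\eta,\sqrt\eta]$ with density $2/(r\log(1/\eta))$. Let $\pi x$ be the point of $\hat V$ within $\rho$-distance $r$ of $x$ whose index comes first. It is unique because $\rho(z,-z)\ge1>2r$, and $\pi(-x)=-\pi x$. Put $x'_{ij}=\mathbb E[(\pi e_i)^TX_0(\pi e_j)]$. By (3), $X'\in\mathcal E\cap\mathcal M^3$.

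By (12), $d_0(x,\pi x)\le4r$. Hence

$$
|d_0(\pi x,\pi y)-d(x,y)|\le10r, \tag{13}
$$

which proves the bound on the entries.

Fix $x,y$ and list the points $z\in\hat V$ by increasing $\rho_z=\min\{\rho(x,z),\rho(y,z)\}$. Suppose $\pi x\ne\pi y$, and take a point $z$ of earliest index among those with $\rho_z\le r$. It cannot be within distance $r$ of both $x$ and $y$, so $\rho_z\le r<\rho_z+\rho(x,y)$. If $z$ is the $l$-th point of the list, its index is the earliest among the first $l$ points. This has probability at most $2/l$, independently of $r$. Therefore

$$
\mathbb E\big[r\,\mathbf 1_{\pi x\ne\pi y}\big]\le\sum_{l=1}^{2n}\frac2l\cdot\frac{2\rho(x,y)}{\log(1/\eta)}\le\frac{C\log n}{\log(1/\eta)}\,d(x,y).
$$

By (13), $d_0(\pi x,\pi y)\le d(x,y)+10r\,\mathbf 1_{\pi x\ne\pi y}$, and the bound on $f$ follows. ■

The next lemma is the guarantee of [1, 4]. We include a proof because we need it under the weaker hypothesis (11).

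**Lemma 5.3** *There is a $\chi\in\{\pm1\}^V$ with $f(\chi\chi^T)\le C\sqrt{\log n}\,f(X)$.*

**Proof.** Take unit vectors $v_x=-v_{-x}$ with $d(x,y)=\frac12\|v_x-v_y\|^2$. For a standard Gaussian vector $\zeta$ and $\lambda=8\sqrt{2\log(2n)}$ put

$$
F_x(\zeta)=\max_{y\in\hat V}\big(\langle\zeta,v_y\rangle-\lambda\rho(x,y)\big),\qquad u_x=\mathbb E[\zeta F_x(\zeta)].
$$

From $|F_x-F_z|\le\lambda\rho(x,z)$ we get $\|u_x-u_z\|\le\lambda d(x,z)$. Gaussian integration by parts gives $u_x=\mathbb E\,v_y$, where $y$ is a maximizer. By (12) this maximizer satisfies

$$
\tfrac\lambda4\|v_y-v_x\|^2\le\lambda\rho(x,y)\le\langle\zeta,v_y-v_x\rangle.
$$

The expected maximum of $2n$ centered Gaussians of variance at most one is at most $\sqrt{2\log(2n)}$. Hence $\|u_x-v_x\|\le1/2$, and the vectors $(u_x-u_{-x})/2$ have norm at least $1/2$. A random hyperplane gives them signs that are opposite for $x$ and $-x$, and it separates $x$ from $z$ with probability at most $C\lambda d(x,z)$. ■

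**Theorem 5.4** *Let $n\ge n_0$ and $\log^4n\le\Delta\le n$. Every instance with real weights, $2\le|V|\le n$ and tolerance $\beta\ge0$ has a support $H$ with $|H\setminus E|\le\Delta|V|$ such that*

$$
\mathrm{sdp}^\triangle_{\beta+C\Delta^{-1/4}}\le C\,\frac{\log n}{\log\Delta}\ \mathrm{sdp}_\beta(H).
$$

*For max-cut the change of tolerance is immaterial, and in addition $\mathrm{opt}\le C\sqrt{\log n}\ \mathrm{sdp}(H)$. Both statements remain true if the odd-cycle inequalities of $H$ are replaced by a suitable set of at most $\Delta|V|$ triangle inequalities.*

**Proof.** Take $\eta=C\Delta^{-1/2}$, with $C$ so large that Lemma 5.1 selects at most $\Delta|V|/3$ inequalities. Add their edges to $E$ to obtain $H$. For large $n$ we have $\eta\le1/(2\log_2(4n))$ and $\log(1/\eta)\ge\frac14\log\Delta$. If $\varphi=\infty$ there is nothing to prove. Otherwise apply Lemmas 5.2 and 5.3 to a matrix $X$ attaining $\varphi$. ■

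**Corollary 5.5** *The bounds (1) hold for $n\ge n_0$ and $\log^4n\le\Delta\le n$. In particular, $\Gamma(n,\log^pn)=(\log n)^{1/2-o(1)}$ for every fixed $p\ge4$, and $\Gamma(n,n^\delta)\le C/\delta$ for every fixed $0<\delta\le1$ and large $n$.*

**Proof.** Combine Theorems 4.6 and 5.4, using $\mathrm{sdp}^\triangle\le\mathrm{opt}$. For $\Delta>n^c$ the lower bound follows from $\Gamma\ge1$. ■

**Remark 5.6** By monotonicity, the lower bound $(\log n)^{1/2-o(1)}$ also holds for all $\Delta<\log^4n$. The number of additional edges per node needed for a constant factor lies between $\exp(\Omega(\log^{1/3}n))$ and $n^\delta$, and we have not determined it more precisely. We also do not know whether $n^{1+o(1)}$ additional edges always suffice for a factor $1+o(1)$.
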